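# The Exact Stability Threshold of Local Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local decentralized SGD (LD-SGD) interleaves local updates with gossip steps according to an arbitrary update scheme. Its non-convex guarantees require a learning rate that shrinks with the spectral gap. Plain decentralized SGD, in contrast, has a Lyapunov function for learning rates that do not depend on the gap. We ask whether this stability survives local updates, and we show that it does not. Let $\rho$ be the second largest absolute eigenvalue of a positive semidefinite gossip matrix, and let $\theta\in(0,1)$ be the density of communication in the scheme. Among learning rates $\eta\le1/L$, LD-SGD is stable on $L$-smooth problems if $(1+\eta L)\rho^\theta<1$ and unstable if $(1+\eta L)\rho^\theta>1$. For periodic schemes the same threshold holds for every symmetric gossip matrix. Above it, their iterates can diverge almost surely from every initial point, although all nodes share one Polyak–Łojasiewicz function of four variables and the noise is arbitrarily small. In the semidefinite case, always communicating and never communicating both converge linearly to a noise floor on that same function.

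**Index Terms:** Decentralized Optimization, Local Updates, Learning Rate, Stability

## I. Introduction

Consider $n$ worker nodes that cooperate over a network to solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1n\sum_{k=1}^n f_k(\mathbf x),\qquad f_k(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_k}F_k(\mathbf x;\xi),$$

where each $f_k$ is $L$-smooth and possibly non-convex. In decentralized SGD (D-SGD), every stochastic gradient step is followed by averaging with neighbors. To save communication, Li, Yang, Wang and Zhang [1] introduced LD-SGD, which averages only at the steps in a chosen set $\mathcal I$, called the update scheme.

The analysis in [1] limits the learning rate in terms of both the network and the scheme, as do later analyses. One may suspect that such limits matter only for accuracy. D-SGD is gradient descent on a penalized objective [6], [7], so it is stable however poorly the network is connected. With identical data and no communication, each node simply descends $f$. LD-SGD alternates between these two descent methods. Can the alternation itself make the iterates diverge, and if so, at what learning rate?

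We show that it can, and that the critical learning rate is

$$\eta^\star=\frac{\rho^{-\theta}-1}{L}.\tag{1}$$

Here $\rho$ measures the connectivity and $\theta\in(0,1)$ is the density of communication. No other feature of the scheme enters. The formula fails for D-SGD, which remains stable up to $\eta=1/L$. On a poorly connected network, omitting one gossip step in every million therefore reduces the stable range to about $(1-\rho)/L$.

Stability below $\eta^\star$ follows from a short contraction argument. Our main contribution is the converse. Loss of contraction does not by itself imply divergence, as D-SGD shows. We need an objective that is bounded below and that the algorithm nevertheless climbs forever. We construct one with a unique stationary point, and use it to separate the two update schemes proposed in [1].

## II. Related Work

### A. Decentralized SGD

Lian et al. [2] proved non-convex rates for D-SGD. Takezawa et al. [5] recently sharpened the noise term using the whole spectrum of the gossip matrix, while their optimization term still involves the inverse spectral gap. The penalized objective behind decentralized gradient descent appears in Yuan et al. [6]. Zeng and Yin [7] used it for non-convex problems with $\eta<(1+\lambda_{\min}(W))/L$. Our Proposition 1 adapts their argument.

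### B. Divergence caused by local updates

Qin et al. [8] showed that Local SGD with $K$ local steps can fail when $\eta\ge2/(LK)$. Their example gives one node a concave quadratic, so its heterogeneity is unbounded. Wu and Wang [9] proved that a restriction of order $1/(LK)$ is necessary for a gradient tracking method with local updates. Our examples have identical data and no tracking variable.

### C. Switched systems and ratchets

Balancing the time spent in contracting and expanding modes is a standard way to prove stability of switched systems [10]. Theorem 1 is an argument of this kind. The idea that oscillation can push a particle uphill comes from ratchets [11] and Parrondo's paradox [12]. Brockett [13] related such drift to the area enclosed by the oscillation. These ideas guided our construction, but no result from these papers is used.

### D. Most related work

The closest results are the guarantees for decentralized SGD with local updates in [1], [3] and [4]. The unified analysis of Koloskova et al. [4] uses learning rates of order at most $p/(\tau L)$ when every block of $\tau$ steps contracts the squared disagreement by $1-p$. All of these are sufficient conditions. To our knowledge, it was not known whether any network-dependent condition is necessary for stability under the assumptions of [1]. We determine the condition exactly.

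## III. Notation and Preliminaries

### A. Decentralized system

The network is described by a symmetric doubly stochastic matrix $W\in\mathbb R^{n\times n}$. Let $Q=\frac1n\mathbf 1\mathbf 1^\top$ and $\rho=\|W-Q\|$. Node $k$ holds $\mathbf x_t^{(k)}$ at step $t$. These vectors are the columns of $X_t$, and their average is $\bar{\mathbf x}_t$. The residual error is $V_t=\frac1n\mathbb E\|X_t(I-Q)\|_F^2$.

### B. Local decentralized SGD

Given a scheme $\mathcal I\subset\mathbb N$, LD-SGD performs

$$X_{t+1}=(X_t-\eta G_t)W_t,\qquad W_t=\begin{cases}W,&t\in\mathcal I,\\ I,&t\notin\mathcal I.\end{cases}$$

Column $k$ of $G_t$ is $\nabla F_k(\mathbf x_t^{(k)};\xi_t^{(k)})$, and all samples are independent. The choice $\mathcal I=\mathbb N$ gives D-SGD.

### C. Notation for update schemes

Put $\rho_t=\rho$ for $t\in\mathcal I$ and $\rho_t=1$ otherwise. Let $N_{s,t}=|\mathcal I\cap\{s,\dots,t-1\}|$.

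**Definition 1 (Density).** The density of $\mathcal I$ is $\theta=\lim_{T\to\infty}\frac1T\min_sN_{s,s+T}$.

This is the lower Banach density. The minimum is superadditive in $T$, so the limit exists and equals the supremum. In particular, for every $T$ some window of length $T$ contains at most $\theta T$ communications. We have $\theta>0$ exactly when the gaps between communications are bounded. The definition also gives, for $m\ge1$,

$$m\rho^\theta<1\ \Longrightarrow\ m^{t-s}\rho^{N_{s,t}}\le Ce^{-c(t-s)}\quad\text{for all }s\le t,\tag{2}$$

with some constants $c,C>0$.

**Definition 2 (Balanced scheme).** For rational $\theta$ and $D\ge1$, a scheme is $(\theta,D)$-balanced if $|N_{1,t}-\theta(t-1)|\le D$ for all $t$.

Such a scheme has density $\theta$. Every periodic scheme is balanced. So is every scheme that places a fixed number of communications arbitrarily within each block of a fixed length.

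## IV. Stability of LD-SGD

### A. Assumptions

We use the setting of [1].

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.

**Assumption 2 (Bounded variance).** The stochastic gradients are unbiased, and $\mathbb E\|\nabla F_k(\mathbf x;\xi)-\nabla f_k(\mathbf x)\|^2\le\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $\mathbf x$, $\frac1n\sum_k\|\nabla f_k(\mathbf x)-\nabla f(\mathbf x)\|^2\le\kappa^2$.

**Assumption 4 (Connectivity).** $\rho<1$.

Throughout the paper, $0<\eta\le1/L$.

**Definition 3 (Stability).** LD-SGD with given $(W,\mathcal I,\eta)$ is *stable* if, for every problem satisfying Assumptions 1–3 with $\sigma=0$, the average

$$\frac1T\sum_{t=t_0}^{t_0+T-1}\|\nabla f(\bar{\mathbf x}_t)\|^2$$

is bounded uniformly over the horizon $T$, the starting step $t_0$, and the initial matrices with $\|X_{t_0}\|_F\le1$.

Our counterexamples belong to the following class.

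**Definition 4 (Benign function).** An $L$-smooth function $f$ is *benign* if there are $c>0$ and a skew-symmetric matrix $S$ such that, for all $\mathbf x$,

$$f(\mathbf x)\ge c\|\mathbf x\|^2,\qquad\langle\nabla f(\mathbf x),(I+S)\mathbf x\rangle=2f(\mathbf x).$$

Positive definite quadratic forms satisfy both conditions with $S=0$. For any benign function, $f(0)=0$ and the Cauchy–Schwarz inequality gives

$$\|\nabla f(\mathbf x)\|^2\ge\frac{4c}{\|I+S\|^2}f(\mathbf x).\tag{3}$$

Thus $f$ satisfies the Polyak–Łojasiewicz inequality, and $0$ is its only stationary point.

### B. Main results

We begin with a bound for arbitrary schemes. Compared with [1, Theorem 1], it drops the scheme-dependent condition on $\eta$ and moves that dependence into the weights. All proofs are in the appendices.

**Theorem 1 (Below the threshold).** Let Assumptions 1–4 hold, and put $\Delta=f(\bar{\mathbf x}_1)-f^\star$. Define $\tilde\rho_{s,t}=(1+\eta L)^{t-s}\rho^{N_{s,t}}$ and

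$$\tilde A_T=\frac1T\sum_{t=1}^T\sum_{s<t}\tilde\rho_{s,t}^2,\qquad\tilde B_T=\frac1T\sum_{t=1}^T\Big(\sum_{s<t}\tilde\rho_{s,t}\Big)^2.$$

Then, for every scheme,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+3\eta^2L^2(\tilde A_T\sigma^2+\tilde B_T\kappa^2)+\frac{3L^2V_1}{T}\sum_{t=1}^T\tilde\rho_{1,t}^2.$$

If $(1+\eta L)\rho^\theta<1$, the right side is bounded in $T$ and LD-SGD is stable.

The next theorem is our main result. One function defeats every way of spending a given communication budget in a balanced manner.

**Theorem 2 (Almost sure divergence).** Let $0<\rho<1$, let $\theta\in(0,1)$ be rational, and let $D\ge1$. Suppose that $(1+\eta L)\rho^\theta>1$. There is a benign $f:\mathbb R^4\to\mathbb R$ with the following property.

Let every node use $F_k(\mathbf x;\xi)=f(\mathbf x)+\langle\xi,\mathbf x\rangle$ with $\xi\sim\mathcal N(0,\sigma^2I_4/4)$. For every $\sigma>0$, every $X_1$ and every $(\theta,D)$-balanced scheme,

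$$\|X_t\|_F\to\infty\ \text{ almost surely},\qquad\liminf_{t\to\infty}\frac1t\log\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2>0.$$

The scheme may be random and may depend on the past iterates. If $\sigma=0$, then $\|\nabla f(\bar{\mathbf x}_t)\|$ grows exponentially for suitable $X_1$ arbitrarily close to $0$.

With noise, all nodes may start at the global minimizer. For arbitrary schemes we have a deterministic version.

**Theorem 3 (Divergence for any scheme).** Let $0<\rho<1$, and suppose that only one of $\pm\rho$ is an eigenvalue of $W$. Let $\mathcal I$ have density $\theta\in(0,1)$, and suppose that $(1+\eta L)\rho^\theta>1$.

There are a benign $f:\mathbb R^4\to\mathbb R$ and constants $c>0$ and $\theta'>\theta$ such that the following holds. For each $t_0$, some noiseless run with $f_1=\dots=f_n=f$ and $\|X_{t_0}\|_F\le1$ satisfies

$$\|\nabla f(\bar{\mathbf x}_{t_0+T})\|^2\ge ce^{cT}\qquad\text{whenever }N_{t_0,t_0+T}\le\theta'T.$$

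The two extreme schemes behave differently.

**Proposition 1 (Always or never communicating).** Let $W\succeq0$ and $\rho<1$.

1. D-SGD is stable for every $\eta\le1/L$.
2. Suppose that all $f_k$ equal one benign function and that Assumption 2 holds. For both $\mathcal I=\mathbb N$ and $\mathcal I=\emptyset$, there are $c,C>0$ with $\mathbb E\|X_t\|_F^2\le C(e^{-ct}\|X_1\|_F^2+\sigma^2)$.

### C. Exact condition for stability

The windows required by Theorem 3 exist for every $T$, by the remark after Definition 1. Theorems 1–3 therefore give the following.

**Corollary 1.** Let $0<\rho<1$ and $0<\theta<1$. Suppose that the scheme is balanced, or that only one of $\pm\rho$ is an eigenvalue of $W$ (for example, $W\succeq0$). With $\eta^\star$ as in (1) and $\eta\le1/L$, LD-SGD is stable if $\eta<\eta^\star$ and unstable if $\eta>\eta^\star$.

## V. Two Update Schemes

### A. Multiple decentralized SGDs

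The first scheme of [1] repeats $I_1\ge1$ local updates followed by $I_2\ge1$ steps of D-SGD. It is periodic, so on every network with $0<\rho<1$ its threshold is

$$\eta^\star L=\rho^{-I_2/(I_1+I_2)}-1.$$

The threshold depends on $I_1$ and $I_2$ only through their ratio. The experiments of [1] also found this ratio to be the relevant parameter. Their explicit guarantee, however, requires $\eta L<1/(4\sqrt2K)$ with $K=\frac{I_1}{1-\rho^{I_2}}+\frac{\rho}{1-\rho}$. That range shrinks to zero when $I_1$ and $I_2$ grow in proportion.

Increasing $I_2$ never raises $\eta^\star L$ above $1/\rho-1$. For instance, take $W\succeq0$ with $\rho=0.964$, the largest value of $\rho$ in the experiments of [1]. Then $\eta^\star L\approx0.0185$ for $I_1=I_2$, and $\eta^\star L<0.038$ for all $I_1,I_2\ge1$. With $I_1=0$, every $\eta L\le1$ is stable.

### B. Decaying the length of local updates

The second scheme of [1] repeatedly halves $I_1$ until it reaches zero. It agrees with D-SGD after finitely many steps, and those steps map bounded sets to bounded sets. By Proposition 1, it is stable for all $\eta\le1/L$ when $W\succeq0$.

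The last halving is essential. If the decay stops at $I_1=1$, the scheme is balanced with $\theta=I_2/(I_2+1)$, and again $\eta^\star L<1/\rho-1$.

## VI. Discussion

### A. Why the iterates climb

Our objective has variables $(x,y,z)\in\mathbb R\times\mathbb C\times\mathbb R$. Along $x$ it has a ridge, so local updates separate the nodes and gossip steps pull them together. Above the threshold the disagreement persists, and its size oscillates.

The variable $y$ follows this oscillation with a lag and sweeps out area in the complex plane. The objective couples the angle of $y$ to $\log z$, like the thread of a screw, so the swept area drives $z$ outward. Scale invariance turns this drift into exponential growth.

Lemma 2 shows that the driving torque is essentially a sum of squared changes in the size of the disagreement. It is therefore positive for every arrangement of the communication steps. Under D-SGD the disagreement can stay constant, and then the torque is zero.

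### B. Effect of connectivity

As $\rho\to1$, we have $\eta^\star\sim\theta(1-\rho)/L$. For one communication every $\tau\ge2$ steps, this has the order $p/(\tau L)$ used in [4], where $p=1-\rho^2$. That order is thus necessary on poorly connected networks, even with identical data. At the other extreme, if $\rho\le2^{-1/\theta}$, every $\eta<1/L$ is stable. This includes Local SGD, for which $\rho=0$.

### C. Removing the threshold

The threshold comes from how the messages are used. Suppose that $W\succeq0$ and that the nodes exchange parameters at the start $s$ of each block of at most $P$ steps. Let them spread the correction over the block:

$$X_{t+1}=X_t-\eta G_t-\tfrac1PX_s(I-W).$$

Write $\mathcal F(X)=\sum_kf_k(\mathbf x^{(k)})$. For $\sigma=0$, this update is gradient descent on $\mathcal F(X)+\frac1{\eta P}\langle X_s(I-W),X\rangle$. Between steps $s$ and $t$, it lowers that function by at least

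$$\frac1{2\eta}\sum_{j=s}^{t-1}\|X_{j+1}-X_j\|_F^2\ge\frac1{2\eta P}\|X_t-X_s\|_F^2.$$

Since $I-W\preceq I$, the function $\mathcal F(X)+\frac1{2\eta P}\langle X,X(I-W)\rangle$ never exceeds its value at $X_s$. Stability for all $\eta\le1/L$ follows as in Proposition 1. This is the classical argument for delayed gradients [14].

### D. Limitations

These are worst-case results. The objective depends on the network and the learning rate. Its Polyak–Łojasiewicz constant and its rate of divergence can be very small, and we make no claim about how often the effect occurs in training. We do not settle equality in the threshold, general schemes of density $0$ or $1$, or unbalanced schemes when both $\pm\rho$ are eigenvalues.

## VII. Conclusion

The stability of LD-SGD is decided by the single number $(1+\eta L)\rho^\theta$. When it exceeds one, alternating local updates and gossip can climb a Polyak–Łojasiewicz function at an exponential rate. Rearranging the communication steps at the same density does not prevent this. For semidefinite gossip matrices, removing the local updates after a finite time does, and so does spreading each gossip correction over them.

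## References

[1] X. Li, W. Yang, S. Wang, and Z. Zhang, "Communication-efficient local decentralized SGD methods," arXiv:1910.09126.

[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NIPS*, 2017.

[3] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms," arXiv:1808.07576.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[5] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," *ICML*, 2026, arXiv:2606.09154.

[6] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

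[7] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[8] T. Qin, S. R. Etesami, and C. A. Uribe, "Faster convergence of Local SGD for over-parameterized models," arXiv:2201.12719.

[9] H. Wu and L. Wang, "An adaptive decentralized quasi-Newton method with stepsizes independent of the local-update budget," arXiv:2606.09070.

[10] G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, "Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach," *Int. J. Syst. Sci.*, vol. 32, 2001.

[11] M. O. Magnasco, "Forced thermal ratchets," *Phys. Rev. Lett.*, vol. 71, 1993.

[12] J. M. R. Parrondo and L. Dinis, "Brownian motion and gambling: From ratchets to paradoxical games," arXiv:1410.0485.

[13] R. W. Brockett, "On the rectification of vibratory motion," *Sensors and Actuators*, vol. 20, 1989.

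[14] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

## Appendix A. Proof of the Stability Results

For $\eta L\le1$, the standard one-step inequality [1, Lemma 1] gives

$$\mathbb Ef(\bar{\mathbf x}_{t+1})\le\mathbb Ef(\bar{\mathbf x}_t)-\frac\eta2\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2+\frac{\eta^2L\sigma^2}{2n}+\frac{\eta L^2}2V_t.$$

Summing over $t$ yields

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+\frac{L^2}T\sum_{t=1}^TV_t.\tag{4}$$

Recall that $\mathcal F(X)=\sum_kf_k(\mathbf x^{(k)})$.

### A. Proof of Theorem 1

Comparing $\nabla\mathcal F(X)$ with $\nabla\mathcal F(XQ)$ and using Assumptions 1 and 3, we obtain

$$\|(X-\eta\nabla\mathcal F(X))(I-Q)\|_F\le(1+\eta L)\|X(I-Q)\|_F+\eta\kappa\sqrt n.$$

The noise is conditionally centered, so

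$$V_{t+1}\le\rho_t^2\Big[\big((1+\eta L)\sqrt{V_t}+\eta\kappa\big)^2+\eta^2\sigma^2\Big].$$

Induction, using the triangle inequality in $\mathbb R^2$, gives

$$\sqrt{V_t}\le\tilde\rho_{1,t}\sqrt{V_1}+\eta\kappa\sum_{s<t}\tilde\rho_{s,t}+\eta\sigma\Big(\sum_{s<t}\tilde\rho_{s,t}^2\Big)^{1/2}.$$

Square this and substitute into (4). The last assertion follows from (2), which is uniform in the starting step. ∎

### B. Proof of Proposition 1

Set $Y_{t+1}=(X_t-\eta G_t)W^{1/2}$, so that $X_t=Y_tW^{1/2}$ for $t\ge2$. From step 2 onward, $Y_t$ is SGD with learning rate $\eta$ on

$$\Psi(Y)=\mathcal F(YW^{1/2})+\frac1{2\eta}\langle Y,Y(I-W)\rangle.$$

Since $LW+\eta^{-1}(I-W)\preceq\eta^{-1}I$, the descent lemma gives

$$\mathbb E\Psi(Y_{t+1})\le\mathbb E\Psi(Y_t)-\frac\eta2\mathbb E\|\nabla\Psi(Y_t)\|_F^2+\frac{\eta n\sigma^2}2.\tag{5}$$

For part 1, the functions $f_k-f$ sum to zero and are $\sqrt n\kappa$-Lipschitz. Hence $\mathcal F(X)\ge nf^\star-n\kappa\|X(I-Q)\|_F$. With $R=\|Y(I-Q)\|_F$, this implies

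$$\Psi(Y)\ge nf^\star-n\kappa R+\frac{1-\rho}{2\eta}R^2.$$

When $\sigma=0$, (5) shows that $\Psi(Y_t)$ does not increase. Thus $V_t$ is uniformly bounded, and (4) proves stability.

For part 2, the matrix $Y(I-W)Y^\top$ is symmetric and $S$ is skew-symmetric. It follows that $\langle\nabla\Psi(Y),(I+S)Y\rangle=2\Psi(Y)$. Also, $\Psi(Y)$ lies between two positive multiples of $\|Y\|_F^2$. As in (3), we get $\|\nabla\Psi\|_F^2\ge c'\Psi$ for some $c'>0$, and (5) proves the claim for $\mathcal I=\mathbb N$. This argument did not use $\rho<1$, so taking $W=I$ covers $\mathcal I=\emptyset$. ∎

## Appendix B. Proof of the Divergence Results

### A. Additional notation

Put $a=\eta L$, $b=a/2$ and $\mu=1-b$. Scalar functions act on vectors coordinatewise.

A scheme has *gap at most $P$* if any $P$ consecutive steps contain a communication. In that case the sum of $\rho^{N_{s,t}}$ over $s\le t$, or over $t\ge s$, is at most $P/(1-\rho)$.

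Call $H:\mathbb R\to\mathbb R$ *admissible* if it is smooth and odd, $\sup|H'-1|<a$, and $H(u)=\mu u$ for large $|u|$. Any smooth odd function on a compact symmetric interval with $|H'-1|<a$ has an admissible extension. Indeed, the permitted slopes of $H(u)-\mu u$ form an open interval containing zero, so this difference can be brought slowly to zero.

For a scheme and vectors $u_1,u_2,\ldots\in\mathbb R^n$, define the *torque* by

$$\tau_t=\sum_{s=1}^{t-1}\mu^{t-1-s}\tau_{s,t},\qquad\tau_{s,t}=\langle u_t^3,W^{N_{s,t}}u_s\rangle-\langle u_t,W^{N_{s,t}}u_s^3\rangle.$$

With $\zeta_0(u)=u^3+iu$, this can also be written as

$$\tau_{s,t}=\operatorname{Im}\big[\zeta_0(u_t)^*W^{N_{s,t}}\zeta_0(u_s)\big].\tag{6}$$

We write points of $\mathbb R^4$ as $\mathbf x=(x,y,z)\in\mathbb R\times\mathbb C\times\mathbb R$. Given $\delta>0$, set $r=\sqrt\delta z$ and, when $r>0$, set $u=x/r$. The vectors $r_t,u_t\in\mathbb R^n$ collect these values over the nodes, and $\bar r_t$ is the mean of $r_t$.

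### B. Useful lemmas

The first lemma builds an objective on which $u_t$ follows a prescribed map while the torque drives $\bar r_t$.

**Lemma 1 (Construction of the objective).** Fix $W$ with $\rho<1$, a gap bound $P$, an admissible $H$, and numbers $U\ge1$ and $\nu>0$. There are $\delta\in(0,1/2)$, $\Gamma>0$ and a benign $f:\mathbb R^4\to\mathbb R$ with the following property.

Run LD-SGD with gradients $\nabla f(\mathbf x_t^{(k)})+\xi_t^{(k)}$ and any scheme of gap at most $P$. Suppose that, for all $k$,

$$|y_1^{(k)}|\le\delta,\qquad|r_1^{(k)}-1|\le\delta,\tag{7}$$

and that $\eta\|\xi_t^{(k)}\|\le\delta^2\bar r_t$ for $t\le T$. Then $r_t^{(k)}>0$ for $t\le T+1$, and:

(a) For $t\le T$, we have $\|u_{t+1}-W_tH(u_t)\|\le\nu\|u_t\|+\nu$. The last term can be dropped if there is no noise.

(b) If $\|u_t\|\le U$ for $t\le T$, then $\log(\bar r_{T+1}/\bar r_1)\ge\Gamma\sum_{t=1}^T(\tau_t-\nu)$.

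Moreover, for each $\varsigma>0$, some rotation of $\mathbb R^4$ multiplied by $\varsigma$ maps noiseless runs to noiseless runs.

*Proof.* **Step 1: the function.** Choose an even function $q$ with $q'(u)=u-H(u)$. The difference $q(u)-bu^2/2$ is constant for large $|u|$. By adding a constant, we arrange that $q(u)\ge bu^2/2+1$ everywhere.

Choose a smooth, compactly supported $\zeta:\mathbb R\to\mathbb C$ that vanishes near $0$. Take it so close to $\zeta_0$ on $[-U,U]$ that replacing $\zeta_0$ by $\zeta$ in (6) changes $\tau_t$ by at most $\nu/3$ whenever all $\|u_s\|\le U$. This is possible because the weights $\mu^j$ are summable. Let $Z=\sup|\zeta|$.

Choose a smooth, compactly supported $\phi:\mathbb R\times\mathbb C\to\mathbb R$ with $\phi(u,w)=\operatorname{Re}(\bar w\zeta(u))$ for $|w|\le1$. Define

$$g(x,y,r)=r^2q(x/r)+\frac b2|y|^2-b\epsilon\,r^2\phi\big(x/r,\;yr^{-1-i\omega}\big)\mathbf 1_{r>0},$$

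$$f(x,y,z)=\eta^{-1}g(x,y,\sqrt\delta z).$$

At $r=0$, the first term of $g$ means $bx^2/2$. We choose $\epsilon>0$ small, then $\omega$ large, then $\delta$ small. Constants in $O(\cdot)$ may depend on everything chosen before $\delta$. They do not depend on $\delta$, the step, the scheme or the run.

**Step 2: $f$ is benign.** The first term of $g$ is smooth for $(x,r)\ne0$. The third is smooth away from the origin, because $\phi$ has compact support. Each term is multiplied by $\varsigma^2$ under the map

$$(x,y,r)\mapsto(\varsigma x,\varsigma^{1+i\omega}y,\varsigma r),\tag{8}$$

which is $\varsigma$ times a rotation. Under (8), the gradient of each term is therefore multiplied in norm by $\varsigma$, and the norm of its Hessian is unchanged. By compactness of the unit sphere (taken in the $(x,r)$-plane for the first term), $g$ is $C^1$ and has bounded Hessian off the plane $\{x=r=0\}$.

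The $(x,y)$ block of this Hessian has norm at most

$$\max\{\sup|q''|,b\}+b\epsilon\sup\|\nabla^2\phi\|,$$

whatever the value of $\omega$. Fix $\epsilon$ so that this is less than $a$, and so that

$$b\epsilon\sup|\phi|\le\tfrac12,\qquad\epsilon(Z+1)<1,\qquad b\epsilon^2(Z+1)\sup|\zeta''|\le\nu/2.\tag{9}$$

The remaining entries of the Hessian of $\eta f$ are $O(\sqrt\delta)$. For small $\delta$, its norm is thus at most $a$ off a plane of codimension two. Since $\nabla f$ is continuous, $f$ is $L$-smooth.

We also have $g\ge\frac b2(x^2+|y|^2)+\frac12r^2$. Differentiating the symmetry (8) at $\varsigma=1$ gives the identity in Definition 4 with $S(x,y,z)=(0,i\omega y,0)$. Hence $f$ is benign. The same symmetry commutes with gradient steps and with averaging, which proves the last assertion of the lemma.

**Step 3: one gradient step.** Put $w=y/(\epsilon r^{1+i\omega})$. Where $r>0$ and $|w|\le Z+1$, the third term of $g$ equals $-b\epsilon\operatorname{Re}(\bar y\,r^{1+i\omega}\zeta(x/r))$. Differentiation shows that a gradient step with noise of size $O(\delta^2r)$ produces

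$$\begin{aligned}x^+&=r\big[H(u)+b\epsilon^2\operatorname{Re}(\bar w\zeta'(u))+O(\delta^2)\big],\\ y^+&=\epsilon r^{1+i\omega}\big[\mu w+b\zeta(u)+O(\delta^2)\big],\\ r^+&=r\big[1+\delta h(u,w)+O(\delta^2)\big].\end{aligned}\tag{10}$$

The $O(\delta^2)$ terms come only from the noise. The function $h=-r^{-1}\partial_rg$ is

$$h(u,w)=b\epsilon^2\omega\operatorname{Im}\big(w\overline{\zeta(u)}\big)-h_0(u,w),\qquad h_0=2q-uq'-b\epsilon^2\operatorname{Re}\big(\bar w(\zeta-u\zeta')\big).$$

For all $u$ and all $|w|\le Z+1$, we have $|h_0|\le C_h$, where $C_h$ does not depend on $\omega$. Fix $\omega$ so that $nC_h\le b^2\epsilon^2\omega\nu/3$.

**Step 4: averaging.** Let $e_t=\|r_t/\bar r_t-\mathbf 1\|$. We prove by induction that $\bar r_t>0$, $e_t\le1/2$ and $\|w_t\|_\infty\le Z+1$. By (7), $e_1$ and $w_1$ are $O(\delta)$.

Suppose that the three bounds hold through step $t$. Then (10) applies with $h=O(1)$, and it gives

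$$\bar r_{t+1}=\bar r_t(1+O(\delta)),\qquad e_{t+1}\le\rho_te_t+O(\delta).$$

Unrolling the second inequality and using the gap bound, we get $e_s=O(\delta)$ for all $s\le t+1$. Hence $r_t^{(l)}/r_{t+1}^{(k)}=1+O(\delta)$ for all nodes $k,l$.

Now average the first two lines of (10) with $W_t$ and divide by the new scales. Since $|H(u)|\le2|u|$ and $|\zeta'(u)|\le|u|\sup|\zeta''|$, we obtain

$$u_{t+1}=W_t\big[H(u_t)+b\epsilon^2\operatorname{Re}(\bar w_t\zeta'(u_t))\big]+O(\delta\|u_t\|)+O(\delta^2),\tag{11}$$

$$w_{t+1}=W_t\big[\mu w_t+b\zeta(u_t)\big]+O(\delta).\tag{12}$$

Here $\bar w_t$ is the complex conjugate. By (12), $\|w_{t+1}\|_\infty\le Z+1-b+O(\delta)$, which closes the induction for small $\delta$. Equations (9) and (11) give (a).

**Step 5: growth of the scale.** Unrolling (12) gives

$$w_t=b\sum_{s<t}\mu^{t-1-s}W^{N_{s,t}}\zeta(u_s)+O(\delta).$$

Under the hypothesis of (b), our choices of $\zeta$ and $\omega$ then imply

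$$\sum_kh(u_t^{(k)},w_t^{(k)})\ge b^2\epsilon^2\omega\big(\tau_t-2\nu/3-O(\delta)\big).$$

By (10) and $e_t=O(\delta)$,

$$\log\frac{\bar r_{t+1}}{\bar r_t}=\frac\delta n\sum_kh(u_t^{(k)},w_t^{(k)})+O(\delta^2).$$

For small $\delta$, summing over $t$ proves (b) with $\Gamma=\delta b^2\epsilon^2\omega/n$. ∎

The second lemma is where mixing local updates with gossip steps matters.

**Lemma 2 (The torque is positive).** Let $\lambda$ be an eigenvalue of $W$ with $|\lambda|=\rho\in(0,1)$, and let $1<m<\min\{2,1/\rho\}$. There are $\gamma\in(0,1)$ and $c_0,C_0>0$, depending only on $n,\rho,m,\mu$, such that the following holds for every scheme. If

$$\|(W-\lambda I)u_t\|\le\gamma\|u_t\|,\qquad\|u_{t+1}-mW_tu_t\|\le\gamma\|u_t\|\qquad(t<T),\tag{13}$$

then

$$\sum_{t=1}^T\tau_t\ge c_0\sum_{t=1}^T\|u_t\|^4-C_0\|u_1\|^4.$$

*Proof.* Write $\Sigma=\sum_{t\le T}\|u_t\|^4$ and $E_t=\|u_t\|_4^2$, so that $\|u_t\|^4/n\le E_t^2\le\|u_t\|^4$. Set

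$$\chi=\min\{m^2-1,\ 1-m^2\rho^2\}>0,\qquad c_0=\frac{\chi^2}{1200n}.$$

We always have $|\tau_{s,t}|\le\|u_t\|^3\|u_s\|+\|u_t\|\|u_s\|^3\le\|u_s\|^4+\|u_t\|^4$. The terms with $t-s>J$ therefore contribute at most $2\mu^J\Sigma/b$ in absolute value. Fix $J\ge1$ with $2\mu^J/b\le c_0$.

Let $j=t-s\le J$ and $\Lambda=\lambda^{N_{s,t}}$. Iterating (13) gives

$$W^{N_{s,t}}u_s=\Lambda u_s+O(\gamma\|u_s\|),\qquad u_t=m^j\Lambda u_s+O(\gamma\|u_s\|).$$

The constants in this proof may depend on $J$ and $n$, but not on $\gamma$. Thus $E_t=(m^{2j}\Lambda^2+O(\gamma))E_s$. Since $W$ is symmetric,

$$\tau_{s,t}=(m^{3j}\Lambda^4-m^j\Lambda^2)E_s^2+O(\gamma\|u_s\|^4)=m^{-j}E_t(E_t-E_s)+O(\gamma\|u_s\|^4).$$

For small $\gamma$, these errors contribute at most $c_0\Sigma$ in total. For the main terms, use

$$E_t(E_t-E_{t-j})=\tfrac12(E_t-E_{t-j})^2+\tfrac12(E_t^2-E_{t-j}^2).$$

The last part telescopes over $t$. Its sum is at least $-O(\|u_1\|^4)$, because $j\le J$ and $\|u_t\|\le3^{t-1}\|u_1\|$.

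Among the squares, keep only those with $j=1$. Since $E_t=(m^2\rho_{t-1}^2+O(\gamma))E_{t-1}$, small $\gamma$ ensures that $|E_t-E_{t-1}|\ge\chi E_{t-1}/2\ge\chi E_t/10$. These squares contribute at least

$$\frac1{2m}\cdot\frac{\chi^2}{100}\sum_{t=2}^TE_t^2\ge3c_0\big(\Sigma-\|u_1\|^4\big).$$

Adding the estimates proves the lemma. ∎

In both remaining proofs we take $m=\rho^{-\theta}$. The hypotheses give $1<m<1+a\le2$ and $m<1/\rho$, so Lemma 2 applies. We fix a unit eigenvector $v$ of $W$ whose eigenvalue $\lambda$ has modulus $\rho$.

### C. Proof of Theorem 2

**Step 1: a finite set of levels.** All $(\theta,D)$-balanced schemes have a common gap bound. Put $d_t=m^{t-1}\lambda^{N_{1,t}}$. Then

$$d_{t+1}v=W_t(md_tv),\qquad|d_t|=\rho^{N_{1,t}-\theta(t-1)}\in[\rho^D,\rho^{-D}].$$

Since $\theta$ is rational, $d_t$ lies in a finite set that does not depend on the scheme. Let $\mathcal L$ be the finite set of all possible values of $\pm d_tv_k$.

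For small $\beta>0$, there is an admissible $H$ with

$$H(u)=m\ell+\mu(u-\ell)\qquad\text{for }\ell\in\mathcal L,\ |u-\ell|\le\beta.\tag{14}$$

To construct it, fix $\epsilon_0>0$ with $m+(m-\mu)\epsilon_0<1+a$. Choose a smooth, odd, compactly supported $\psi$ with $\psi(x)=x$ on $[-1,1]$ and $-\epsilon_0\le\psi'\le1$. On a large symmetric interval, set

$$H(u)=mu-(m-\mu)\beta\sum_{\ell\in\mathcal L}\psi\Big(\frac{u-\ell}\beta\Big).$$

For small $\beta$ the summands have disjoint supports, so (14) holds and $\mu\le H'<1+a$. Take an admissible extension.

Fix such a $\beta\le\gamma\rho^D/6$. Apply Lemma 1 with

$$U=\rho^{-D}+1,\qquad\nu=\min\Big\{\frac{b\beta}{U+1},\ \frac{c_0\rho^{4D}}{32}\Big\}.$$

This defines $f$, independently of the particular scheme and of $\sigma$.

**Step 2: escape.** Call $X_{t_0}$ *aligned* if it satisfies (7), with $t_0$ in place of $1$, and $\|u_{t_0}-d_{t_0}v\|\le\beta$. Start from an aligned matrix, and apply the lemmas with time shifted to $t_0$.

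As long as the noise condition of Lemma 1 holds, (14) and Lemma 1(a) give inductively

$$\|u_{t+1}-d_{t+1}v\|\le\mu\beta+\nu(U+1)\le\beta.$$

Hence $\rho^D/2\le\|u_t\|\le U$. Both left sides in (13) are at most $3\beta\le\gamma\|u_t\|$. By Lemma 2, the sum of $\tau_t-\nu$ over $T$ steps is at least $\nu T-C_0U^4$. Lemma 1(b) then yields

$$\bar r_{t_0+T}\ge c_1e^{c_2T},\qquad c_1=\tfrac12e^{-\Gamma C_0U^4},\quad c_2=\Gamma\nu.\tag{15}$$

By induction on $T$, the noise condition and (15) hold forever provided that

$$\eta\|\xi_{t_0+T}^{(k)}\|\le\delta^2c_1e^{c_2T}\qquad\text{for all }T\ge0\text{ and all }k.\tag{16}$$

In that case $\|\bar{\mathbf x}_t\|\ge\bar r_t/\sqrt\delta$ grows exponentially. By (3), so does $\|\nabla f(\bar{\mathbf x}_t)\|$. This argument is pathwise, so it covers adaptive schemes. Together with the scaling symmetry in Lemma 1, it proves the assertion for $\sigma=0$.

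**Step 3: probability one.** Let $\sigma>0$. Each of the independent conditions in (16) has positive probability, and their failure probabilities are summable. So (16) has positive probability, which does not depend on $t_0$.

Let $\mathcal H_t$ be the history before the noise of step $t$ is drawn. Consider the matrix with columns $(md_tv_k,0,\delta^{-1/2})$. If $X_t-\eta G_t$ lies in a sufficiently small fixed ball around it, then $X_{t+1}$ is aligned, whether or not $t\in\mathcal I$. There are finitely many such centers.

Given $\mathcal H_t$, the matrix $X_t-\eta G_t$ is Gaussian with a fixed nondegenerate covariance, and its mean is bounded on $\{\|X_t\|_F\le R\}$. Let $\mathcal E$ be the event that $\|X_t\|_F\to\infty$. Step 2 shows that for every $R$ there is $p_R>0$ such that, for all $t$,

$$\Pr(\mathcal E\mid\mathcal H_t)\ge p_R\qquad\text{on }\{\|X_t\|_F\le R\}.$$

By Lévy's zero–one law, the left side tends to $0$ almost surely on the complement of $\mathcal E$. On that complement, however, $\|X_t\|_F\le R$ holds infinitely often for some integer $R$. Hence $\Pr(\mathcal E)=1$.

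Finally, with positive probability $X_2$ is aligned and (16) holds with $t_0=2$. This event alone gives exponential growth of $\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2$. ∎

### D. Proof of Theorem 3

All constants below are uniform over shifts of the scheme, so we take $t_0=1$. Fix a gap bound $P$.

**Step 1: choice of the map.** Let $\alpha>0$ be small, with

$$m-3\alpha>1,\qquad m+\alpha<1+a,\qquad\alpha\le\rho/8,\qquad2\alpha\sqrt n\le1.$$

Further smallness conditions on $\alpha$ will depend only on $W$, $P$ and $\gamma$. By (2),

$$M=\sup_t\sum_{s\le t}(m-\alpha/2)^{t-s}\rho^{N_{s,t}}<\infty,$$

where the supremum is computed for the unshifted scheme.

Put $U=2M$. Let $H$ be an admissible extension of $(m-\alpha)u+2\alpha\tanh u$ from $[-U,U]$. On this interval, $|H(u)-mu|\le\alpha|u|$. Apply Lemma 1 with a number $\nu\le\rho\alpha/12$ to be fixed at the end.

Consider the noiseless runs that start from

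$$y_1=0,\qquad r_1=\mathbf 1,\qquad u_1=v+\pi_1\mathbf 1/\sqrt n,$$

where $\pi_1$ is a real parameter.

**Step 2: one-step estimates.** Decompose $u_t=\ell_t\mathbf 1/\sqrt n+p_t+o_t$ orthogonally, with $p_t$ in the $\lambda$-eigenspace and $o_t$ in the sum of the remaining eigenspaces. By hypothesis, $W$ has norm $\rho'<\rho$ on that sum. Let $\rho_t'=\rho'$ for $t\in\mathcal I$ and $\rho_t'=1$ otherwise. Put $\pi_t=\ell_t/\|p_t\|$ and $\varrho_t=\|o_t\|/\|p_t\|$.

Call step $t$ *regular* if $0<\|p_t\|\le M$, $|\pi_t|\le1$ and $\varrho_t\le1$. At such a step, $\|u_t\|\le2\|p_t\|\le U$, and Lemma 1(a) gives

$$\|u_{t+1}-mW_tu_t\|\le2\alpha\|u_t\|\le4\alpha\|p_t\|.\tag{17}$$

Projecting (17) and dividing shows that $p_{t+1}\ne0$ and, with $C=16/\rho^2$,

$$|\pi_{t+1}-\pi_t/\rho_t|\le C\alpha,\qquad\varrho_{t+1}\le(\rho_t'/\rho_t)\varrho_t+C\alpha.\tag{18}$$

Since $|\tanh|\le1$, Lemma 1(a) also gives

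$$\|p_{t+1}\|\le\rho_t(m-\alpha/2)\|p_t\|+1.$$

We have $\|p_1\|=1$ and $\varrho_1=0$. If steps $1,\dots,t$ are regular, unrolling these inequalities gives $\|p_{t+1}\|\le M$ and

$$\varrho_{t+1}\le\frac{C\alpha P}{1-\rho'/\rho}\le1$$

for small $\alpha$. It remains to control $\pi_t$.

**Step 3: choice of the initial point.** We use a standard shooting argument. Define $\beta_t=C\alpha\sum_{s>t}\rho^{N_{t,s}}$. For small $\alpha$,

$$0<\beta_t\le\frac{C\alpha P}{1-\rho}\le1,\qquad\beta_t/\rho_t-C\alpha=\beta_{t+1}.$$

We construct nested compact intervals $J_t$ of values of $\pi_1$ such that $\pi_t$ maps $J_t$ onto $[-\beta_t,\beta_t]$. Start with $J_1=[-\beta_1,\beta_1]$.

On $J_t$, steps $1,\dots,t$ are regular, so $\pi_{t+1}$ is continuous there. By (18), it takes a value at least $\beta_{t+1}$ and a value at most $-\beta_{t+1}$. Some compact subinterval $J_{t+1}$ is therefore mapped onto $[-\beta_{t+1},\beta_{t+1}]$.

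Choose $\pi_1\in\bigcap_tJ_t$. Every step of this run is regular, and $|\pi_t|+\varrho_t\le C'\alpha$, where $C'$ depends only on $W$ and $P$. Hence $\|(W-\lambda I)u_t\|\le2C'\alpha\|u_t\|$. Together with (17), this gives (13) for small $\alpha$.

**Step 4: the disagreement is often large.** At every step, Lemma 1(a) implies

$$\|p_{t+1}\|\ge\rho_t(m-3\alpha)\|p_t\|\ge\rho_t\|p_t\|.$$

For $|u|\le1/2$, the inequality $|\tanh u-u|\le|u|^3/3$ gives $|H(u)-(m+\alpha)u|\le\alpha|u|/6$. With $m_+=m+\alpha/2$, we conclude that

$$\|u_t\|\le\tfrac12\quad\Longrightarrow\quad\|p_{t+1}\|\ge\rho_tm_+\|p_t\|.$$

Choose $\theta'>\theta$ with $m_+\rho^{\theta'}>1$. Let $n_T$ count the steps $t\le T$ with $\|u_t\|>1/2$. If $N_{1,T+1}\le\theta'T$, then

$$M\ge\|p_{T+1}\|\ge\rho^{\theta'T}m_+^{T-n_T}.$$

Thus $n_T\ge c_3T-C_3$, where $c_3>0$ and $C_3$ do not depend on $\nu$.

Now fix $\nu=\min\{\rho\alpha/12,\ c_0c_3/32\}$. Since $\|u_1\|^4\le4$, Lemma 2 gives

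$$\sum_{t=1}^T(\tau_t-\nu)\ge\frac{c_0n_T}{16}-4C_0-\nu T\ge\frac{c_0c_3}{32}T-\frac{c_0C_3}{16}-4C_0.$$

Lemma 1(b) bounds $\bar r_{T+1}$ below by an exponential in $T$. By (3), the same holds for $\|\nabla f(\bar{\mathbf x}_{T+1})\|^2$.

The initial matrices are bounded uniformly in $t_0$. One fixed scaling from Lemma 1 therefore puts them all in the unit ball, and it changes only the constant in the lower bound. ∎
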